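# Near-Quadratic Hardness of Semidefinite Cut Relaxations with Dense Inequalities at Bounded Treewidth via Hidden Isometries

Claude

*Autonomous unpublished manuscript*

**Abstract** On a graph of bounded treewidth, clique tree conversion solves the semidefinite relaxation of MAX $k$-CUT to $L$ digits in $O(n^{1.5}L)$ time, provided that inequalities are imposed only on the edges. The relaxation of Frieze and Jerrum ($k\ge3$) imposes them on all pairs of vertices, and the standard strengthening of MAXCUT imposes triangle inequalities on all triples. We prove near-quadratic lower bounds for both relaxations, and for every further strengthening by valid inequalities on a bounded number of vertices. The bounds hold on graphs whose treewidth is a large constant and whose integer weights sum to $O(n)$. First, an algorithm with running time $n^{a}\operatorname{poly}(L)$, where $a\ge1$, would decide the satisfiability of size-$s$ circuits on $m$ inputs in $2^{am/2}\operatorname{poly}(s)$ time. The Strong Exponential Time Hypothesis therefore excludes $a<2$. Second, with no unproven assumption, no deterministic word RAM can compare the *exact* optimal value with a given rational number in $O(n^{2-\epsilon})$ time, although MAX $k$-CUT itself takes $O(n)$ time on the same graphs. Third, on some of these graphs, every exact semidefinite description of the feasible edge entries needs a block of order $\Omega(n/\log n)$.

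## 1 Introduction

Given an integer $k\ge2$ and a graph $G=(V,E)$ with $n$ vertices and edge weights $w_{ij}$, we study the problem

$$\begin{aligned}\text{maximize}\quad& f_G(X)=\frac{k-1}{k}\sum_{(i,j)\in E}w_{ij}\,(1-X[i,j])\\ \text{subject to}\quad& X\in\mathcal K_n,\end{aligned}\tag{RLX}$$

and write $\operatorname{val}(G)$ for its optimal value. The *cut matrix* of a $k$-coloring of $V$ has entry $1$ where two vertices have the same color, and $-1/(k-1)$ elsewhere. If $\mathcal K_n$ is the convex hull of the cut matrices, then (RLX) is MAX $k$-CUT. A semidefinite relaxation [1,2] takes $\mathcal K_n$ to consist of the positive semidefinite matrices with unit diagonal that satisfy some chosen linear inequalities.

Both ends of this range are easy when $G$ has bounded treewidth. With all valid inequalities present, dynamic programming solves (RLX) in $O(n)$ time. With only $X[i,j]\ge-1/(k-1)$ for $(i,j)\in E$, the dualized clique tree conversion of Zhang and Lavaei [3] solves it to $L$ digits in $O(n^{1.5}L)$ time. This paper shows that the standard relaxations between the two ends are hard.

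### 1.1 Dense inequalities

Edge inequalities suffice for the analysis of randomized rounding. However, Frieze and Jerrum [2] define their relaxation with an inequality for every pair of vertices, and exact solvers add inequalities on triples and larger sets. The input still has size $O(n)$. The number of constraints is not in itself an obstacle either: $X\succeq0$ involves every entry of $X$, and conversion disposes of it.

Let $\mathcal W_n$ be the set of matrices $X\succeq0$ with unit diagonal such that

$$\begin{aligned}X[i,j]&\ge-1/(k-1)&&\text{for all distinct }i,j,&&\text{if }k\ge3,\\ X[i,j]+X[i,l]+X[j,l]&\ge-1&&\text{for all distinct }i,j,l,&&\text{if }k=2.\end{aligned}$$

Fix $r\ge3$. Let $\mathcal S_n\subseteq\mathcal W_n$ be the set of matrices $X\succeq0$ whose principal submatrices of order at most $r$ are all convex combinations of cut matrices.

**Definition 1 (Dense relaxation)** Problem (RLX) is a *dense relaxation of order $r$* if each $\mathcal K_n$ is a closed convex set with $\mathcal S_n\subseteq\mathcal K_n\subseteq\mathcal W_n$.

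**Definition 2 (Narrow instance)** An instance is *$\omega$-narrow* if its weights are positive integers with sum at most $\omega n$, and it comes with a tree decomposition of width at most $\omega$ and with at most $\omega n$ bags.

### 1.2 Product systems

Our reductions pass through a compressed form of semidefinite feasibility problem. Its variables are vectors $y_1,\dots,y_p$ in a Euclidean space of unrestricted dimension, with $p\ge2$.

**Definition 3 (Product system)** A *product system* is a pair of arrays $P,Q$ with a common set of columns, whose entries are symbols from $\{0,\pm y_1,\dots,\pm y_p\}$. A *solution* satisfies $\sum_i\|y_i\|^2=1$ and

$$\sum_t\langle P[a,t],\,Q[b,t]\rangle\ge0\qquad\text{for every row }a\text{ of }P\text{ and every row }b\text{ of }Q.\tag{PS}$$

We discard rows that are zero, and columns that are zero in both arrays. The *size* $N$ is $p$ plus the number of nonzero entries. The *violation* is the least $\nu\ge0$ for which some vectors with $\sum_i\|y_i\|^2=1$ make every sum in (PS) at least $-\nu$.

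The least value exists by compactness of the set of Gram matrices. Thus $\nu=0$ exactly when there is a solution, and always $\nu\le N$. A product system of size $N$ can contain on the order of $N^2$ different inequalities.

### 1.3 Main results

Fix $k\ge2$ and $r\ge3$. There is a constant $\omega=\omega(k,r)$ such that the following statements hold for every dense relaxation of order $r$. From now on, *narrow* means $\omega$-narrow.

**Theorem 1** *Given a Boolean circuit with $m$ inputs, $s\ge m$ gates of fan-in at most two, and depth $d$, one can construct in $2^{m/2}\operatorname{poly}(s)$ time a narrow instance $G$ such that $\operatorname{val}(G)$, known to $L=O(d+m+\log s)$ decimal places, determines whether the circuit is satisfiable.*

*Hence an algorithm that computes $\operatorname{val}(G)$ to $L$ places on narrow instances in $n^a\operatorname{poly}(L)$ time, where $a\ge1$, decides circuit satisfiability in $2^{am/2}\operatorname{poly}(s)$ time.*

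*Proof* See Section 6. □

In particular, extending the $O(n^{1.5}L)$ bound to a dense relaxation would solve general circuit satisfiability in $2^{0.75m}\operatorname{poly}(s)$ time in the same machine model. On a deterministic word RAM, any exponent $a<2$ would refute the Strong Exponential Time Hypothesis [4] and prove $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [5]. For the first of these consequences, $L=O(\log n)$ is enough.

For the exact value, no hypothesis is needed.

**Theorem 2** *Let $\epsilon>0$. No deterministic word RAM decides in $O(n^{2-\epsilon})$ time, given a narrow instance $G$ and an $O(\log n)$-bit rational number $U$, whether $\operatorname{val}(G)\ge U$.*

*Proof* See Section 7. □

On narrow instances, therefore, evaluating the relaxation exactly is provably harder than solving the NP-hard problem that it relaxes. Both theorems rest on the following reduction.

**Theorem 3** *Given a product system of size $N$ and violation $\nu$, one can construct in $O(N\log N)$ time a narrow instance $G$ with $n=O(N\log N)$ vertices, and a number $U$ with $kU$ an integer of magnitude $O(n)$, such that:*

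1. *If $\nu=0$, then $\operatorname{val}(G)=U$.*
2. *In all cases, $\operatorname{val}(G)\le U-c\,\nu^4/N^{16}$, where $c=c(k,r)>0$.*
3. *An affine function of the edge entries $(X[i,j])_{(i,j)\in E}$ maps $\{X\in\mathcal K_n:f_G(X)=U\}$ onto the set of vectors $(\|y_1\|^2,\dots,\|y_p\|^2)$ that come from solutions.*

*Proof* The construction occupies Sections 4 and 5. □

The third part rules out any exact conversion into small blocks, however many blocks it uses.

**Corollary 1** *For infinitely many $n$, there is a narrow instance with the following property. If $\{(X[i,j])_{(i,j)\in E}:X\in\mathcal K_n\}$ is an affine image of an affine section of a finite product of positive semidefinite cones, then one of these cones has order $\Omega(n/\log n)$.*

*Remark 1* These results do not conflict with [3], whose MAX $k$-CUT formulation has only edge inequalities. Theorem 1 is the statement to compare with the $O(n^{1.5}L)$ bound, and as a lower bound it is conditional. Theorem 2 is unconditional, but concerns only exact comparison. The constant $\omega$ is large and has not been optimized.

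### 1.4 Related work

*Conversion methods.* Clique tree conversion [6] is based on the positive semidefinite completion theorem of Grone et al. [7]. The guarantee of [3] has since been extended by Zhang [8], and Gu and Song [9] reduced the dependence on $n$ to nearly linear. These results require the constraints, as well as the objective, to respect a narrow tree decomposition. Drew and Johnson [10] showed that the completion theorem fails on general chordal graphs once the entries must also be nonnegative. That defeats the obvious conversion, but leaves other conversions and other algorithms open.

*Hardness of relaxations.* Průša and Werner [11] showed that the linear relaxations of several combinatorial problems are as hard as general linear programming. Faenza, Muñoz and Pokutta [12] proved lower bounds on how the cost of optimization grows with treewidth. Here the treewidth is constant, and the question is the exponent of $n$. Corollary 1 uses a theorem of Averkov [13]; see also [14].

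*Unconditional lower bounds.* Hierarchy theorems have been used to prove polynomial time lower bounds for pebble games [15] and for local consistency tests [16]. We know of no earlier bound of this kind for a fixed semidefinite cut relaxation.

*Borrowed ideas.* The encoding of Horn clauses as linear inequalities goes back to [17], and splitting the inputs into two halves is standard in fine-grained reductions [18]. The quasi-linear simulation of random access by a circuit with a data-dependent evaluation order is due to Heath, Kolesnikov and Ostrovsky [19]. Section 7 gives a self-contained variant with the regularity that we need, using the classical packing property of the butterfly network [20]. Section 4 was suggested by Cuntz's isometries with orthogonal ranges [21] and by Stallings's folding of labeled graphs [22].

## 2 Applications

### 2.1 Dense relaxations

*MAX $k$-CUT.* For $k\ge3$, the Frieze–Jerrum relaxation is $\mathcal K_n=\mathcal W_n$. Adding the triangle inequalities and the clique inequalities on $k+1$ vertices [23] gives a dense relaxation of order $k+1$.

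*MAXCUT with triangle inequalities.* The Goemans–Williamson relaxation with all triangle inequalities, used in the exact solver of [24], is a dense relaxation of order $3$.

*Exact subgraph relaxations.* Each fixed level $r\ge3$ of the hierarchy of [25] is the case $\mathcal K_n=\mathcal S_n$.

### 2.2 Product systems

Several pairs of arrays over the same variables can be merged by giving them disjoint sets of columns. Rows from different pairs then produce only the inequality $0\ge0$. We call the merged pairs *blocks*.

*Example 1 (Sparse semidefinite feasibility)* Let $Y$ be the Gram matrix of the $y_i$, and let $A$ be an integer matrix. The inequality $\operatorname{tr}(AY)\ge0$ is a block with one row in each array and $\sum_{i,j}|A[i,j]|$ columns. Thus the problem

$$\text{find }Y\succeq0\quad\text{with}\quad\operatorname{tr}Y=1,\qquad\operatorname{tr}(A_lY)\ge0\quad\text{for all }l$$

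is a product system, of size linear in $p$ and in the sum of the absolute values of its coefficients. Theorem 3 embeds it in a narrow instance, whatever its sparsity pattern.

*Example 2 (Hankel matrices)* Take variables $y_0,\dots,y_d$. Give $P$ the rows $\pm(y_{i+1},-y_i)$ and give $Q$ the rows $(y_j,y_{j+1})$, for $0\le i,j<d$. This block has size $O(d)$, and it imposes the $d^2$ equations $\langle y_{i+1},y_j\rangle=\langle y_i,y_{j+1}\rangle$. They say that the Gram matrix is Hankel.

## 3 Preliminaries

*Notation.* Implied constants may depend on $k$ and $r$. We write a positive semidefinite matrix with unit diagonal as $X[i,j]=\langle x_i,x_j\rangle$, with unit vectors $x_i$. Since every configuration is finite, we may also place its vectors in an infinite-dimensional real Hilbert space.

*Tangent cones.* The tangent cone of a polytope at a point $X^0$ is generated by the differences $X-X^0$, with $X$ in the polytope. Near $X^0$, the polytope coincides with $X^0$ plus this cone. If $X$ has positive weight in a convex combination equal to $X^0$, then both $\pm(X-X^0)$ lie in the cone.

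*Machine model.* On an input of length $\ell$, a word RAM has words and addresses of $O(\log\ell)$ bits, and the usual arithmetic and Boolean instructions.

We use two published results. The first is a weak form of the hierarchy theorem of Cook and Reckhow [26]. The gap between the exponents absorbs the polylogarithmic overhead between their logarithmic-cost machine and the word RAM.

**Proposition 1** *For every integer $c\ge2$, some language is decided by a deterministic word RAM in $O(\ell^c)$ time, but by none in $O(\ell^{c-1})$ time.*

**Proposition 2** ([13]; see also [14, Theorem 1.4 and Proposition 2.1]) *The cone of positive semidefinite Hankel matrices of order $d+1$ is not a linear image of a linear section of a finite product of positive semidefinite cones of order at most $d$.*

## 4 Hidden isometries

We first rewrite a product system so that its explicit constraints have bounded treewidth. Everything else will be carried by five families of sign conditions.

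**Definition 4 (Rectangle system)** A *rectangle system* consists of:

- vector unknowns, one of which is named $e$;
- *relations* $\pm z_1\pm z_2\pm z_3=0$, with one, two or three terms that need not be distinct;
- five *rectangles* $(A_j,B_j)$, whose *sides* $A_j$ and $B_j$ are sets of unknowns.

An *$\eta$-solution of radius $\rho$* assigns vectors of norm at most $\rho$ so that $\|e\|=1$, the left side of each relation has norm at most $\eta$, and $\langle z,z'\rangle\ge-\eta$ whenever $z\in A_j$ and $z'\in B_j$.

The *size* is the number of unknowns and relations. The *width* is the treewidth of the graph that joins two unknowns when they share a relation. Rectangles do not contribute to the width.

### 4.1 A pairing gadget

To declare a *triple* $(u,v,z)$ of unknowns, we create private unknowns $\hat u,\check v,h$ and the relation $h=\hat u+\check v$. We then add the following elements to the first four rectangles. Each compound expression is a further private unknown, defined by one relation.

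| $j$ | added to $A_j$ | added to $B_j$ |
|---|---|---|
| 1 | $\pm(u+\hat u)$ | $u-\hat u$ |
| 2 | $\pm(v+\check v)$ | $v-\check v$ |
| 3 | $\pm(z+h)$ | $z-h$ |
| 4 | $\pm\hat u$ | $\check v$ |

All triples use the same four rectangles. This forces them to obey a single isometry $(u,v)\mapsto z$, which is never written down.

**Lemma 1**

1. *In an $\eta$-solution of radius $\rho$, any two triples $(u,v,z)$ and $(u',v',z')$, equal or not, satisfy*
$$\langle z,z'\rangle=\langle u,u'\rangle+\langle v,v'\rangle+O(\eta),\tag{1}$$
$$\|z-z'\|^2=\|u-u'\|^2+\|v-v'\|^2+O(\eta),\tag{2}$$
*with constants depending only on $\rho$.*
2. *Let $\Pi:\mathcal H\oplus\mathcal H\to\mathcal H$ be a linear isometry of Hilbert spaces. Suppose that every triple has values in $\mathcal H$ with $z=\Pi(u,v)$ and $\|z\|\le1$. Then the private unknowns can be given values of norm at most $2$ that satisfy their relations and the first four rectangles exactly.*

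*Proof* Both signs occur in $A_1$, so $\langle u+\hat u,u'-\hat u'\rangle=O(\eta)$. Adding the same estimate with the two triples exchanged gives $\langle u,u'\rangle=\langle\hat u,\hat u'\rangle+O(\eta)$. In the same way,

$$\langle v,v'\rangle=\langle\check v,\check v'\rangle+O(\eta),\qquad\langle z,z'\rangle=\langle h,h'\rangle+O(\eta).$$

The fourth rectangle gives $\langle h,h'\rangle=\langle\hat u,\hat u'\rangle+\langle\check v,\check v'\rangle+O(\eta)$. This proves (1), and expanding the squares proves (2).

For the second part, identify $\mathcal H$ with the first summand of $\mathcal H^3$, and put $\hat u=(0,u,0)$ and $\check v=(0,0,v)$. Every inner product across the four rectangles is then zero, and every private unknown has norm at most $\sqrt2\,\|z\|$. □

### 4.2 Storing and retrieving variables

By (2), two triples with the same $z$ have the same $u$ and $v$. We can therefore pack all the variables into one vector $\psi$, and unpack a private copy of a variable wherever it is needed. The copies agree without being joined by any relation.

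---

**Algorithm 1** From a product system to a rectangle system

**Input.** A product system of size $N$. Put $D=\lceil\log_2N\rceil$ and $M=2^D$.

1. (Constants) Create an unknown $\mathbf 0$ with the relation $\mathbf 0=0$. Create $e_0=e,e_1,\dots,e_D$ with the relations $e_j=e_{j+1}+e_{j+1}$, and write $\psi=e_D$.
2. (Store) Take a full binary tree with $p$ leaves and depth at most $D$. Give each node an unknown, with $\psi$ at the root and $\bar y_1,\dots,\bar y_p$ at the leaves. At each internal node, declare the triple (left child, right child, node).
3. (Retrieve) For each nonzero entry $\pm y_i$ of $P$ or $Q$, copy the triples on the path from the root to leaf $i$, using new unknowns everywhere except at the root. The *entry unknown* is the copy of that leaf, negated by one more relation if the sign is minus.
4. (Assemble) Name the columns by $D$-bit strings. For each row $a$ of $P$ or $Q$, and each prefix $\pi$ of a column in its support, take an unknown $a_\pi$. If $|\pi|=D$, this is the entry unknown. Otherwise it is new, and we declare the triple $(a_{\pi0},a_{\pi1},a_\pi)$, reading a missing child as $\mathbf 0$.
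5. (Compare) Put $a_\varnothing$ in $A_5$ for each row $a$ of $P$, and $b_\varnothing$ in $B_5$ for each row $b$ of $Q$.

---

**Lemma 2** *In $O(N\log N)$ time, Algorithm 1 produces a rectangle system of size $O(N\log N)$, together with a tree decomposition of width $O(1)$. Moreover:*

1. *Every solution $y$ of the product system gives a $0$-solution of radius $2$ with $\bar y_i=y_i/M$.*
2. *If there is an $\eta$-solution of radius $\rho$, then $\nu=O(N^4\sqrt\eta)$, with a constant depending only on $\rho$. If $\eta=0$, then the vectors $M\bar y_i$ solve the product system.*

*Proof* The store has $p-1$ triples, and each nonzero entry contributes at most $2D$. Set aside $\psi$, $\mathbf 0$ and the private parts of the gadgets. The incidence graph between the remaining unknowns and the remaining triples and relations is a forest, because the retrieval paths meet the store only at $\psi$. Use this forest as a decomposition, with a bag for each unknown, triple and relation. Add to the bag of each triple its private unknowns, and add $\psi$ and $\mathbf 0$ to every bag. The bags have bounded size.

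For the first claim, place the $y_i$ in an infinite-dimensional Hilbert space $\mathcal H$, and choose a linear isometry $\Pi:\mathcal H\oplus\mathcal H\to\mathcal H$. Set $\bar y_i=y_i/M$ and fill in the store upward using $\Pi$. Then $\|\psi\|=1/M$, so $e=M\psi$ is a unit vector. Copy these values onto the retrieval paths, and fill in the rows upward using $\Pi$. Each $a_\pi$ has squared norm at most $N/M^2\le1$. The inner product $\langle a_\varnothing,b_\varnothing\rangle$ is $M^{-2}$ times the sum in (PS), so the fifth rectangle holds. Lemma 1 supplies the rest.

For the second claim, we may assume that $\eta N^3$ is below a small constant, since otherwise $\nu\le N$ suffices. The halving relations give $\|\psi-e/M\|\le\eta$. Applying (1) to each triple of the store, paired with itself, gives

$$\sum_i\|\bar y_i\|^2=M^{-2}+O(N\eta)\ge\tfrac12M^{-2}.\tag{3}$$

Next, descend a retrieval path and the store together. They agree at the root, and by (2) their squared distance grows by at most $O(\eta)$ per level. Each entry unknown is therefore within $O(\sqrt{D\eta})$ of the corresponding $\pm\bar y_i$.

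Finally, descend two rows $a$ and $b$ together, applying (1) at each of their fewer than $M$ common proper prefixes. A child that is missing from either row contributes $O(\eta)$, because $\|\mathbf 0\|\le\eta$. Thus

$$-\eta\le\langle a_\varnothing,b_\varnothing\rangle=\sum_t\langle a_t,b_t\rangle+O(N\eta),$$

where $t$ runs over the common support. So every sum in (PS), evaluated at $\bar y$, is at least $-O(N\sqrt{D\eta})$. Normalizing by (3) gives $\nu=O(N^3\sqrt{D\eta})=O(N^4\sqrt\eta)$. When $\eta=0$, all error terms vanish. □

## 5 From rectangles to graphs

We now represent each unknown as the sum of the unit vectors in a group of vertices. Relations become cliques, and the dense inequalities enforce the rectangles.

### 5.1 The construction

Each vertex will have a *type*, which is either *neutral* or one of the ten sides. For a side $S$, let $S'$ be the other side of its rectangle. Two vertices are *opposed* if their types are $S$ and $S'$ for some $S$. When $k=2$, there is also one vertex $o$ with a type of its own.

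For distinct vertices $i,j$ other than $o$, define the *slack*

$$\operatorname{sl}(i,j)=\begin{cases}X[i,j]+1/(k-1)&k\ge3,\\ X[i,j]+X[i,o]+X[j,o]+1&k=2.\end{cases}$$

Slacks are nonnegative on $\mathcal W_n$. For disjoint vertex sets $I$ and $J$, write

$$\sigma(I)=\sum_{i\in I}x_i,\qquad\operatorname{sl}(I,J)=\sum_{i\in I,\,j\in J}\operatorname{sl}(i,j).$$

The constant $T=T(k,r)$ below is fixed in the proof of Lemma 4.

---

**Algorithm 2** From a rectangle system to a graph

1. (Remove signs) In each relation, replace a term $-z$ by a new unknown $z'$ with $z+z'=0$. Replace a term $+z$ by a new unknown $z''$ with $z+z'=0$ and $z'+z''=0$. Every relation now says that a set $R$ of at most three distinct unknowns sums to zero.
2. (Groups) Create the following disjoint vertex sets, and the vertex $o$ if $k=2$.
   - For each unknown $z\ne e$, a set $V_z$ of $T$ neutral vertices. The set $V_e$ is a single neutral vertex.
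   - For each side $S$, a set $V_S$ of $T$ vertices of type $S$, and a set $\bar V_S$ of $T^2$ neutral vertices.
   - For each side $S$ and each $z\in S$, a set $V_{S,z}$ of $T$ vertices of type $S$.
3. (Weights) Using $X[i,i]=1$, expand
$$\begin{aligned}\Phi(X)={}&\sum_R\Big\|\sum_{z\in R}\sigma(V_z)\Big\|^2+\sum_S\|\sigma(V_S)+\sigma(\bar V_S)\|^2\\&+\sum_S\sum_{z\in S}\Big(\|\sigma(V_{S,z})+\sigma(\bar V_S)+\sigma(V_z)\|^2+\operatorname{sl}(V_{S,z},V_{S'})\Big)\end{aligned}\tag{4}$$
as $\Phi_0+\sum_{i<j}w_{ij}X[i,j]$. Output the graph of the nonzero weights, and $U=\frac{k-1}{k}\big(\Phi_0+\sum_{i<j}w_{ij}\big)$.

---

The weights are nonnegative integers, $kU$ is an integer, and

$$f_G(X)=U-\tfrac{k-1}{k}\,\Phi(X).\tag{5}$$

The number $n$ of vertices is linear in the size of the rectangle system. There are $O(n)$ terms in (4), each of bounded weight, so the total weight and $U$ are $O(n)$.

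Step 1 increases the width by at most a constant, since its new unknowns are private to one relation. To obtain a tree decomposition of the graph, replace each unknown $z$ in a bag by $V_z$ and its at most ten sets $V_{S,z}$. Then add $o$ and all the sets $V_S,\bar V_S$ to every bag. A rectangle system of bounded width thus gives a graph of bounded treewidth, in linear time.

### 5.2 Satisfying all inequalities on $r$ vertices

The intended solutions must satisfy every valid inequality on $r$ vertices. We arrange this by keeping them near a point at which only the opposed pairs impose any restriction.

**Lemma 3** *There are a number $\delta>0$ and a vector $\mu_S$ for each type $S$, depending only on $k$ and $r$, with the following properties. The neutral vector is zero, $\|\mu_S\|<1$ for every side, and $\|\mu_o\|=1$ when $k=2$. Let $X^0$ have unit diagonal and off-diagonal entries $\langle\mu_{\operatorname{type}(i)},\mu_{\operatorname{type}(j)}\rangle$. Then:*

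1. *$X^0$ has zero slack on every opposed pair.*
2. *If $X\succeq0$ has unit diagonal, is within $\delta$ of $X^0$ in every entry, and has nonnegative slack on every opposed pair, then $X\in\mathcal S_n$.*

*Proof* We color the vertices at random in two stages. First we choose a palette for each type. Then each vertex independently takes a uniform color from its palette. The neutral palette contains all $k$ colors, and the others are chosen as follows.

- If $k\ge3$, each rectangle independently chooses a uniform nonempty proper subset of the colors. One side receives this subset, and the other receives its complement.
- If $k=2$, the vertex $o$ receives one uniform color. Each rectangle independently chooses one of its sides at random. That side receives only the color different from that of $o$, and the other side receives both colors.

Identify the colors with the unit vertices of a regular simplex in $\mathbb R^{k-1}$ centered at the origin. Let $\mu_S$ be the mean of the palette of type $S$, regarded as a random vector with the $L^2$ inner product. The stated norms follow, since every side has a palette of two or more colors with positive probability. By conditional independence, $X^0$ is the expected cut matrix. Every coloring that occurs has zero slack on the opposed pairs, which proves the first claim.

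For the second claim, fix a set $I$ of at most $r+1$ vertices, containing $o$ if $k=2$. Let $\mathcal C$ be the tangent cone at $X^0[I,I]$ of the convex hull of the cut matrices on $I$. We show that $\mathcal C$ contains every symmetric direction with zero diagonal that does not decrease the slack of an opposed pair.

Suppose that $k\ge3$. Let $E_{ij}$ be the symmetric matrix with ones in positions $(i,j)$ and $(j,i)$. If $i$ and $j$ are not opposed, then with positive probability both of their palettes contain the colors $1$ and $2$. Fix such palettes and admissible colors for the other vertices, and let $i$ and $j$ range over $\{1,2\}$. The alternating sum of the four cut matrices is a nonzero multiple of $E_{ij}$. Hence $\pm E_{ij}\in\mathcal C$.

If $i$ and $j$ are opposed, give both of them color $3$. Give color $1$ to the other vertices whose type is one of $A_1,\dots,A_5$, and color $2$ to all the rest. Then $\{i,j\}$ is the only opposed pair with equal colors. This cut matrix differs from $X^0[I,I]$ by a positive multiple of $E_{ij}$, plus entries on pairs that are not opposed. Hence $E_{ij}\in\mathcal C$.

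Suppose now that $k=2$. Use the affine coordinates $(X[i,o]+1)/2$ and $\operatorname{sl}(i,j)/4$, for $i,j\in I\setminus\{o\}$. On a cut matrix they equal $\zeta_i$ and $\zeta_i\zeta_j$, where $\zeta_i$ indicates that $i$ has the color of $o$. The support of $\zeta$ has positive probability of being the empty set, any given singleton, or any given pair that is not opposed. Taking differences shows that $\mathcal C$ contains both directions of every coordinate other than the slacks of opposed pairs. The coloring whose support is an opposed pair then supplies the positive direction for that pair.

It follows that $X[I,I]$ is a convex combination of cut matrices when $\delta$ is small enough. The required $\delta$ depends only on the list of types in $I$, and there are finitely many such lists. □

### 5.3 Correctness

**Lemma 4** *For a sufficiently large $T=T(k,r)$:*

1. *Every $X\in\mathcal W_n$ has $\Phi(X)\ge0$. If $\Phi(X)\le1$, then the vectors $z=\sigma(V_z)$ form an $O(\sqrt{\Phi(X)})$-solution of radius $T$.*
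2. *Every $0$-solution of radius $2$ arises in this way from some $X\in\mathcal S_n$ with $\Phi(X)=0$.*

*Proof* Step 1 of Algorithm 2 preserves the radius and changes errors by at most a constant factor, so we work with the system that it produces.

On $\mathcal W_n$, every term of (4) is nonnegative. Put $\eta=\sqrt{\Phi(X)}\le1$. The relations hold within $\eta$, all norms are at most $T$, and $\|e\|=1$. For $z\in S$, the vector $d_{S,z}=\sigma(V_{S,z})-\sigma(V_S)$ is within $2\eta$ of $-z$. For $z\in S$ and $z'\in S'$, we have

$$\langle d_{S,z},d_{S',z'}\rangle=\operatorname{sl}(V_{S,z},V_{S',z'})+\operatorname{sl}(V_S,V_{S'})-\operatorname{sl}(V_{S,z},V_{S'})-\operatorname{sl}(V_S,V_{S',z'}).$$

Indeed, the four sets have equal size, so the constants and the terms involving $o$ cancel. The first two slacks are nonnegative by the dense inequalities. The last two are terms of (4), so their sum is at most $\eta^2$. Therefore $\langle z,z'\rangle\ge-O(\eta)$.

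For the second claim, place the given solution in a space orthogonal to all the $\mu_S$. Give the vertex in $V_e$ the vector $e$, and give $o$ the vector $\mu_o$. Assign means to the other groups as follows.

| group | $V_z$ | $V_S$ | $\bar V_S$ | $V_{S,z}$ |
|---|---|---|---|---|
| mean | $z/T$ | $\mu_S$ | $-\mu_S/T$ | $\mu_S-z/T$ |

For large $T$, all means have norm at most one. In a group with mean $\mu$, set

$$x_i=\mu+\sqrt{1-\|\mu\|^2}\;s_i,$$

where the $s_i$ are the unit vertices of a centered regular simplex, in a new orthogonal subspace for each group. The $x_i$ are unit vectors, and all the squares in (4) vanish.

Every entry of their Gram matrix $X$ is within $O(1/T)$ of $X^0$, with an absolute implied constant. Fix $T$ so that this error is at most $\delta$. A pair in $V_{S,z}\times V_{S',z'}$ has slack $\langle z,z'\rangle/T^2\ge0$. Every other opposed pair meets some $V_S$ and has slack zero. Hence $\Phi(X)=0$, and $X\in\mathcal S_n$ by Lemma 3. □

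*Proof (Theorem 3)* Apply Algorithm 1 and then Algorithm 2. The resulting instance is $\omega$-narrow for a constant $\omega(k,r)$.

If $\nu=0$, Lemmas 2 and 4 give an $X\in\mathcal S_n\subseteq\mathcal K_n$ with $\Phi(X)=0$. Since $\Phi\ge0$ on $\mathcal W_n\supseteq\mathcal K_n$, equation (5) gives $\operatorname{val}(G)=U$.

For any $X\in\mathcal K_n$, the same lemmas give $\nu=O(N^4\Phi(X)^{1/4})$ when $\Phi(X)\le1$. When $\Phi(X)>1$, this bound follows from $\nu\le N$. Together with (5), it proves the second claim.

Finally, each $\bar y_i$ occurs in a relation, so $V_{\bar y_i}$ is a clique of $G$. Thus $M^2\|\sigma(V_{\bar y_i})\|^2$ is an affine function of the edge entries. By the exact cases of Lemmas 2 and 4, these functions have the image stated in the third claim. □

*Proof (Corollary 1)* Add to Example 2 the variables $y'_0,\dots,y'_{d-1}$ and the equations $\|y_i'\|^2=\|y_i+y_{i+1}\|^2$, each written as two inequalities as in Example 1. Theorem 3 gives a narrow instance with $d\le n=O(d\log d)$.

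The squared norms determine the Hankel matrix linearly. Hence an affine image of the section $f_G=U$ is a compact set that generates the cone of positive semidefinite Hankel matrices of order $d+1$.

Suppose that the edge entries had a description with blocks of order at most $d$. Then so would this compact set. Homogenize that description with one nonnegative scalar. No extra points appear when the scalar is zero, because the set is bounded. We obtain a description of the Hankel cone that contradicts Proposition 2. □

## 6 Horn programs with quadratically many clauses

The inner products between two families of $2^{m/2}$ vectors can hold $2^m$ truth values. We use them to evaluate a large Horn formula.

**Definition 5 (Pattern program)** An *atom* is a pair $(h,x)$ consisting of a label $h$ and an *address* $x\in\{0,1\}^m$. A *rule* has a head and at most two premises. Each of these is a label with a pattern in $\{0,1,*\}^m$, and all patterns of one rule have their stars in the same positions. The rule stands for all the Horn clauses obtained by filling in the stars, in the same way in each pattern.

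A *pattern program* is a nonempty list of rules and a goal label. It *accepts at depth $d$* if some atom with the goal label has a derivation tree with at most $d$ levels. It *accepts* if it does so at some depth.

**Lemma 5** *A pattern program with $q$ rules can be converted, in $q2^{m/2}\operatorname{poly}(m,\log q)$ time, into a product system of size $N=O(q2^{m/2})$. If the program does not accept, then $\nu=0$. If it accepts at depth $d$, then $\nu\ge2^{-m-d-1}/N$.*

*Proof* Split each address into halves, $x=(x',x'')$. Take variables $u_{h,x'}$, $v_{x''}$ and $g_0,\dots,g_m$, and write

$$Z(h,x)=\langle u_{h,x'},v_{x''}\rangle,\qquad\tau=\|g_0\|^2.$$

For a clause with $j$ premises, impose

$$Z(\text{head})-\sum Z(\text{premise})+(j-1)\tau\ge0.\tag{6}$$

All the clauses of one rule form a single block with at most four columns. Its rows in $P$ are indexed by the fillings of the stars in the first half, and its rows in $Q$ by the fillings in the second half. With two premises, the rows have the form

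$$(u_{\text{head}},-u_{\text{first}},-u_{\text{second}},g_0)\qquad\text{and}\qquad(v_{\text{head}},v_{\text{first}},v_{\text{second}},g_0).$$

One more block imposes $Z\le0$ on all goal atoms. Finally, impose $\|g_{i+1}\|^2\le2\|g_i\|^2$, and bound each $\|u_{h,x'}\|^2$ and $\|v_{x''}\|^2$ by $\|g_m\|^2$. The size is as claimed.

Suppose that the program does not accept. Take the $v_{x''}$ orthonormal, and let $u_{h,x'}$ be the sum of those $v_{x''}$ for which $(h,(x',x''))$ is derivable. Take $\|g_i\|^2=2^i$. Then $Z$ is the indicator of derivability and $\tau=1$, so all the inequalities hold. Rescaling gives a solution.

Suppose instead that the program accepts at depth $d$, and take normalized vectors that attain the violation $\nu$. Induction gives $\|g_i\|^2\le2^i(\tau+\nu)-\nu$. Every variable therefore has squared norm at most $2^m(\tau+\nu)$, so

$$1\le N2^m(\tau+\nu).$$

By (6), the deficit $\tau-Z$ of a head is at most $\nu$ plus the deficits of its premises. An atom derived in $d$ levels thus has deficit at most $(2^d-1)\nu$. A goal atom has $Z\le\nu$, so $\tau\le2^d\nu$. The bound follows. □

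*Proof (Theorem 1)* Use a label $(g,b)$ for each input or gate $g$ and each bit $b$. At address $x$, it means that $g$ has value $b$ on input $x$.

For each input and each $b$, include a rule with no premises whose pattern fixes the corresponding bit to $b$. For each gate, include one rule per line of its truth table, with patterns consisting only of stars. The goal label is (output gate, $1$).

This program has $O(s)$ rules. It accepts if and only if the circuit is satisfiable, and then it accepts at depth $d+1$. By Lemma 5 and Theorem 3, an unsatisfiable circuit gives $\operatorname{val}(G)=U$, while a satisfiable circuit gives

$$\operatorname{val}(G)\le U-2^{-O(d+m+\log s)}.$$

The size of $G$ and the construction time are both $2^{m/2}\operatorname{poly}(s)$. □

## 7 An unconditional lower bound

To apply the hierarchy theorem, we simulate a word RAM by a pattern program whose number of addresses is close to the running time. The difficulty is that memory accesses depend on the data, whereas patterns are fixed.

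### 7.1 Guarded assignments

An *array* $R$ holds a binary word $R(x)$ at each address $x$. All words are initially undefined. A *move* is one of the following maps on addresses: the identity, overwriting a fixed bit with a fixed value, or $x\mapsto x+1$ for $x<2^m-1$.

The graph of a move is a union of $O(m)$ pairs of patterns with matching stars. For the increment, these are the pairs $(*\cdots*01\cdots1,\ *\cdots*10\cdots0)$.

An *assignment* is specified by arrays $R_0,\dots,R_j$ with $j\le3$, moves $\phi_0,\dots,\phi_j$, a guard circuit and a value circuit. It acts at every address $x$ as follows. Once $R_1(\phi_1x),\dots,R_j(\phi_jx)$ are defined, it evaluates both circuits on these words and on $x$. If the guard is true, it gives the computed value to $R_0(\phi_0x)$. A list of assignments is *consistent* if applying them repeatedly never gives two different values to one word.

**Lemma 6** *Consider a consistent list of assignments whose circuits have total size $s$, counting inputs and outputs. It translates into $O(ms)$ rules, under which the atom "bit $i$ of $R$ is $b$" is derivable at $x$ exactly when $R(x)$ becomes defined with that bit.*

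*Proof* Give two labels, one per value, to each array bit and each circuit wire. Rules with one premise copy the bits that are read from address $\phi_ix$ to the input wires at $x$. Rules with no premises supply constants and the bits of $x$. Truth-table rules evaluate a gate once all of its inputs have values.

Conjoin the guard with $z\vee\neg z$ for one bit $z$ of each word that is read. The guard then receives a value only when all of these words are defined. Finally, rules whose premises are a true guard and a value bit write that bit at $\phi_0x$.

Every bit of a defined word is derivable, by induction on the execution. Conversely, take these bits together with the wire values that they and the address bits determine. By consistency, this set of atoms is closed under the rules, so nothing else is derivable. □

### 7.2 Simulating random access

**Lemma 7** *Fix a deterministic word RAM that runs in $O(\ell^c)$ time, where $c\ge1$. Given an input of length $\ell$, one can construct in $\ell\operatorname{polylog}(\ell)$ time a pattern program with*

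$$2^m=\ell^c\operatorname{polylog}(\ell),\qquad q=\ell\operatorname{polylog}(\ell),$$

*that accepts if and only if the machine accepts.*

*Proof* We first arrange that nothing is fetched twice. We then route the requests through a fixed network, and return the replies along the same paths.

*Fetching each record once.* Let $\beta=O(\log\ell)$ be the word length. View the memory as a binary tree of depth $\beta$. Each node has a current *record*. At a leaf, this is the content of a cell. At an internal node, it is the pair of names of the current records of its children. A null name denotes an all-zero subtree.

A controller holds the machine registers, the name of the root record, and space for one root-to-leaf path. In one step it can fetch an old record or emit a new one. An emitted record is part of the controller's state, and its name is the index of that state.

To read or write a cell, the controller fetches the records along its path. It then emits new records for the whole path, from the leaf up to the root. The fetched records become unreachable, so none is ever fetched again. The controller begins by loading the input from a built-in table, and idles after the machine halts.

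Choose $m$ so that $2^{m-1}$ just exceeds the $O(\beta\ell^c)$ steps required. We obtain states $s_0,\dots,s_{2^{m-1}-1}$, each of $\operatorname{poly}(\beta)$ bits, that satisfy

$$a_t=\alpha(t,s_t),\qquad s_{t+1}=F(t,s_t,s_{a_t}).\tag{7}$$

A step that fetches a record has $a_t\le t$. Any other step uses the dummy address $a_t=2^{m-1}+t$, with $s_{a_t}=0$. The addresses $a_t$ are pairwise distinct. The circuits for $\alpha$ and $F$ have size $\ell\operatorname{poly}(\beta)$ and can be built in that time.

*Routing the requests.* Step $t$ sends a packet with destination $a_t$. For $0\le j\le m$, let $\rho_j(t)$ count the steps $t'<t$ for which $a_{t'}$ and $a_t$ have the same first $j$ bits. Since the destinations are distinct, $\rho_j(t)<2^{m-j}$.

Let $x_j(t)$ consist of the first $j$ bits of $a_t$, followed by $\rho_j(t)$ written in $m-j$ bits. Then $x_0(t)=t$, $x_m(t)=a_t$, and each map $x_j$ is injective. Stage $j$ carries the packet from address $x_j(t)$ in an array $R_j$ to address $x_{j+1}(t)$ in an array $R_{j+1}$.

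The stage uses an array $C_j$ of pairs of counters. Set $C_j(x)=(0,0)$ whenever the last $m-j$ bits of $x$ are zero. Once $R_j(x)$ and $C_j(x)=(c_0,c_1)$ are defined, let $b$ be bit $j+1$ of the packet's destination. Define $C_j(x+1)$ by incrementing $c_b$, unless the last $m-j$ bits of $x$ are all ones. At $x=x_j(t)$, the counters depend only on earlier packets, and $c_b=\rho_{j+1}(t)$. The target $x_{j+1}(t)$ can therefore be computed there.

The packet, now carrying its target, enters an array $R_{j,b,0}$ at the same address. For $i=1,\dots,m-j$, it passes from $R_{j,b,i-1}$ to $R_{j,b,i}$, while the $i$-th least significant bit of its address is overwritten by that of its target. Each such pass consists of two assignments, guarded by the value of this bit. The last pass writes to $R_{j+1}$ instead.

No two packets collide. In $R_{j+1}$, this follows from the injectivity of $x_{j+1}$. Suppose that packets $t\ne t'$ met in $R_{j,b,i}$, with $i<m-j$. Their destinations would share their first $j+1$ bits, and their equal addresses would give

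$$|\rho_j(t)-\rho_j(t')|<2^i,\qquad\rho_{j+1}(t)\equiv\rho_{j+1}(t')\pmod{2^i}.$$

This is impossible, because

$$0<|\rho_{j+1}(t)-\rho_{j+1}(t')|\le|\rho_j(t)-\rho_j(t')|.$$

*Returning the replies.* Keep the states in an array $S$, initialized by $S(0)=s_0$ and by $S(x)=0$ for $x\ge2^{m-1}$. Give each packet array $R$ a reply array $\bar R$. Set $\bar R_m(x)=S(x)$ once $R_m(x)$ and $S(x)$ are defined.

For each assignment that forwards a packet from $R(x)$ to $R'(\phi x)$, add a reverse assignment. It has the same reads and guard, also reads $\bar R'(\phi x)$, and copies that word to $\bar R(x)$. Each location holds at most one packet and forwards it to one place, so each reply retraces the route of its request.

Finally, for $x<2^{m-1}-1$, use the assignments

$$R_0(x)=\alpha(x,S(x)),\qquad S(x+1)=F(x,S(x),\bar R_0(x)).$$

Induction on $t$ shows that $S(t)=s_t$, that packet $t$ reaches $a_t$, and that $\bar R_0(t)=s_{a_t}$, as (7) requires. The states, packets, counters and replies just described give at most one value to each word, and they are closed under the assignments. The list is therefore consistent.

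There are $O(m^2)$ assignments, each with circuits of size at most $\ell\operatorname{poly}(\beta)$. Apply Lemma 6, with the goal label stating that the accept bit of $S$ is one. □

### 7.3 Applying the hierarchy theorem

*Proof (Theorem 2)* Suppose that such an algorithm exists. We may assume $\epsilon<1$. Choose an integer $c\ge6/\epsilon$, and take the language given by Proposition 1.

Lemma 7, Lemma 5 and Theorem 3 convert an input of length $\ell$ into a narrow instance $G$ and a number $U$. Both $n$ and the construction time are at most $\ell^{c/2+1}\operatorname{polylog}(\ell)$. If the input is not in the language, then $\operatorname{val}(G)=U$. If it is, then $\operatorname{val}(G)<U$.

The supposed algorithm therefore decides the language in time

$$\ell^{(c/2+1)(2-\epsilon)}\operatorname{polylog}(\ell)\le\ell^{\,c-1-\epsilon}\operatorname{polylog}(\ell)=O(\ell^{c-1}),$$

using words of $O(\log\ell)$ bits. This contradicts Proposition 1. □

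## 8 Conclusion

Clique tree conversion relies on the fact that positive semidefinite matrices can be glued along a tree. Dense inequalities remove this property in a strong sense. They can force a common isometry on distant parts of the graph, and a single vector can then carry all the variables of a much larger problem across a separator. As a result, a graph with $O(N\log N)$ vertices and constant treewidth can encode on the order of $N^2$ inequalities.

This gives near-quadratic lower bounds for the Frieze–Jerrum relaxation, for MAXCUT with triangle inequalities, and for all their strengthenings by valid inequalities on a bounded number of vertices. The bound for $L$ digits is conditional on the hardness of circuit satisfiability, and the bound for exact comparison is unconditional. The proofs do not determine the smallest treewidth at which hardness begins. They also do not cover approximation to a constant relative error, or relaxations that impose semidefiniteness on higher moments, such as the Lasserre hierarchy.
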